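# The Planar k-means Problem is NP-hard for Almost Uniform Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-means problem asks for $k$ centers that minimize the total squared distance from the data to their nearest centers. We show that when $k$ is part of the input, the planar problem is hard even for almost uniform data. It is NP-hard for the square grid with each point moved by a vanishing fraction of the spacing, which answers a question of Mahajan, Nimbhorkar and Varadarajan [18]. Unless NP = RP, it is also intractable for independent samples from a worst-case density that is everywhere within a factor $1\pm o(1)$ of the uniform density on a square. The same holds near any fixed positive, Lipschitz, efficiently computable density on the square. Finally, for densities within $1\pm\varepsilon$ of uniform and $k\ge\varepsilon^{-2}$, a hexagonal arrangement of centers is a $(1+O(\varepsilon))$-approximation. With $\varepsilon$ part of the input, we show that achieving $1+\varepsilon^{1+\eta}$ is NP-hard for every fixed $\eta>0$.

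## 1. Introduction

An instance of the k-means problem consists of a set $S$ of $n$ points and an integer $k$. The task is to place $k$ centers so that the squared distances from the points to their nearest centers have the smallest sum. With a probability density in place of $S$, this is the problem of optimal quantization.

Lloyd's heuristic [17] finds a local optimum, and does so in polynomial smoothed time [1]. In the plane, local search gives a polynomial-time approximation scheme [8, 14]. The planar problem can be solved exactly in time $n^{O(k/(\log k)^{2/3})}$ [3] and in time $2^{\tilde O(\sqrt n)}$ [2]. For the uniform density on a square, a theorem of L. Fejes Tóth [11] shows that centers whose cells form a honeycomb are optimal up to a boundary term (see also Newman [20]).

Mahajan, Nimbhorkar and Varadarajan [18], and independently Vattani [22], proved that planar k-means is NP-hard. Their instances are drawings of a combinatorial problem, with points along wires and empty space in between. Fekete et al. [12] proved a related result for $L_1$ medians of uniform demand on a polygonal region, where the shape of the region carries the drawing.

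The authors of [18] asked which restrictions make the problem tractable. In particular, they asked whether hardness survives when the *spread*, the ratio of the largest to the smallest distance, is linear in $n$. One can lower the spread by padding an instance with irrelevant points, but this leaves the drawing intact. The broader question is whether data without wires, gaps or visible clusters can be hard.

We show that it can, even when the points are drawn at random.

**Theorem 1.** *Fix $\eta>0$, and fix a positive Lipschitz density $f$ on $[0,1]^2$ that can be evaluated in polynomial time. Consider either of the following classes of densities $\rho$ on $[0,1]^2$:*

1. *those with $|\rho-1|\le n^{-1/4+\eta}$ everywhere;*
2. *those with $|\rho/f-1|\le n^{-1/10}$ everywhere.*

*Suppose that a randomized polynomial-time algorithm, given any $k\le n$ and $n$ independent samples from any density in the class, finds an optimal k-means clustering of the sample with probability at least $1/\mathrm{poly}(n)$. Then NP = RP.*

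Here coordinates are truncated to a prescribed number of bits, which may be anything between $\log_2 n$ and a polynomial in $n$.

A standard model of smoothed analysis lets an adversary choose densities bounded by a parameter $\phi$ [4, 9]. Worst-case hardness is usually carried into this model by taking $\phi$ polynomially large, so that the noise hardly moves the instance [4]. Theorem 1 has $\phi=1+o(1)$, together with a matching lower bound on the density.

The second result answers the question about spread.

**Theorem 2.** *Fix $\eta>0$. Planar k-means, with $k$ part of the input, is NP-hard for sets of the form*
$$S=\{(i+\delta_{ij},\,j):1\le i,j\le N\},\qquad n=N^2,$$
*where the $\delta_{ij}$ are rational and $|\delta_{ij}|\le n^{-1/6+\eta}$.*

For $\eta<1/6$ these sets have spread $(\sqrt2+o(1))\sqrt n$. Every planar set of $n$ points has spread $\Omega(\sqrt n)$.

The third result concerns approximation. If $|\rho-1|\le\varepsilon\le 1/2$ and $k\ge\varepsilon^{-2}$, then Fejes Tóth's theorem shows that a honeycomb, chosen without looking at $\rho$, is a $(1+O(\varepsilon))$-approximation. The exponent of $\varepsilon$ cannot be improved by any efficient algorithm, unless P = NP.

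**Theorem 3.** *Fix $\eta>0$. Given a rational $\varepsilon\in(0,1/2]$, an integer $k\ge\varepsilon^{-2}$ in unary, and a density on $[0,1]^2$ described by a square array of rational pixel values in $[1-\varepsilon,1+\varepsilon]$, it is NP-hard to approximate the optimal k-means cost within a factor $1+\varepsilon^{1+\eta}$.*

Our reduction is from 4-colouring. On almost uniform data, good centers must form a hexagonal crystal almost everywhere. The crystal is free to slide, so it has a local offset with two degrees of freedom. Faint periodic ripples in the density make some offsets cheaper than others. Changing the offset gradually across a wide region without ripples costs little, while changing it inside a rippled strip costs an amount proportional to the width of the strip. Such strips therefore act as wires, and the two degrees of freedom let them cross and interact.

Several ingredients come from earlier work. Stability versions of Fejes Tóth's theorem are due to Gruber [16], G. Fejes Tóth [10] and Bourne et al. [5]; we prove the form we need in Lemma 1. Theil [21] used geometric rigidity [13] to pass from local to long-range crystalline order. Caglioti et al. [7] studied the quantization cost of slowly deformed lattices. The picture of a crystal on a periodic substrate is that of the Frenkel–Kontorova model [6]. The arrangement of rows and columns follows Marx [19].

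Section 2 fixes notation and collects facts about the triangular lattice. Section 3 gives the reduction and proves the three theorems. Section 4 lists open questions.

## 2. Preliminaries

**Definition 4.** *For a finite set $C\subset\mathbb R^2$, let $d(x,C)$ be the Euclidean distance from $x$ to $C$, with $d(x,\emptyset)=\infty$. For a finite set $S$, and for a nonnegative function $\rho$ on a square $\Omega$, let*
$$\mathrm{Cost}(S,C)=\sum_{p\in S}d(p,C)^2,\qquad \mathrm{Cost}(\rho,C)=\int_\Omega\rho(x)\,d(x,C)^2\,dx .$$
*The k-means problem is to minimize the cost over $|C|\le k$. The capped cost $\mathrm{Cost}^*$ is defined in the same way, with $\min(d^2,4)$ in place of $d^2$.*

We reduce from the problem of deciding whether a graph has a proper 4-colouring, which is NP-complete [15].

Let $\Lambda$ be the triangular lattice generated by $(0,1)$ and $(\sqrt3/2,1/2)$. Its Voronoi cells are regular hexagons of side $1/\sqrt3$ and area $\sqrt3/2$. Put $D(x)=d(x,\Lambda)^2$. We write $\langle F\rangle$ for the mean of a $\Lambda$-periodic function $F$ of $x$, and $\operatorname{avg}_X$ for the average over a region $X$.

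The frequencies of $\Lambda$-periodic functions form the lattice $\Lambda^*$ generated by any two of
$$g_1=(4\pi/\sqrt3,\,0),\qquad g_2=(-2\pi/\sqrt3,\,2\pi),\qquad g_3=(-2\pi/\sqrt3,\,-2\pi).$$
The *phases* of a vector $x$ are $\theta_j(x)=g_j\cdot x$. They satisfy $\theta_1+\theta_2+\theta_3=0$.

**Proposition 5.**

1. *$D$ is even, 2-Lipschitz, and invariant under rotation by $\pi/3$. Its mean is $5/36$.*
2. *For $m\in\{1,2,4,5\}$, the only vectors of length $m|g_1|$ in $\Lambda^*$ are the six vectors $\pm mg_j$.*
3. *For every integer $m\ge1$, every $j$ and every $y\in\mathbb R^2$,*
$$\big\langle D(x+y)\,e^{-im\theta_j(x)}\big\rangle=a_m e^{im\theta_j(y)},\qquad a_m=-\frac{9\sin(2\pi m/3)}{8\pi^3m^3}.$$
*In particular, $a_m\neq0$ for $m\in\{1,2,4,5\}$.*

*Proof:* Part 1 is standard. For part 2, note that $|sg_1+tg_2|^2=(s^2-st+t^2)|g_1|^2$. This form has no nontrivial zero modulo 2 or modulo 5. So if its value is $m^2$, then $m$ divides $s$ and $t$. The value 1 is taken exactly six times.

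For part 3, by translation and symmetry it suffices to compute $a_m=\langle D\cos m\theta_1\rangle$. The distributional Laplacian of $D$ is 4 minus twice the length measure on the hexagon edges. There are three edges per period. Along one, $\theta_1$ runs through $[-2\pi/3,2\pi/3]$. Along the other two it runs through $[2\pi/3,4\pi/3]$. Testing the Laplacian against $\cos m\theta_1$ gives
$$\frac{16\pi^2m^2}{3}\,a_m=\frac{2}{\sqrt3/2}\cdot\frac1{\sqrt3}\cdot(1-2-2)\,\frac{\sin(2\pi m/3)}{2\pi m/3}.\qquad\square$$

We also use the rigidity theorem of Friesecke, James and Müller.

**Proposition 6** ([13, Theorem 3.1]). *There is an absolute constant $K$ with the following property. For every open square $W$ and every Lipschitz map $u:W\to\mathbb R^2$, there is a rotation $Q$ such that*
$$\int_W|\nabla u-Q|^2\le K\int_W\operatorname{dist}(\nabla u,SO(2))^2 .$$

## 3. Reduction from 4-colouring to k-means

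Let $G$ be a graph on the vertices $1,\dots,q$. By adding isolated vertices we may assume that $q$ is large. We construct a function $\rho$ on a large square. Section 3.1 lists its properties, and Section 3.2 shows that they give a gap between colourable and non-colourable graphs. Section 3.3 gives formulas for $\rho$. Section 3.4 converts $\rho$ into the inputs of Theorems 1–3.

### 3.1. Properties of the density

The construction uses a large integer $K_0$ and a small rational $\kappa\in(0,1/2]$. Both are absolute constants, chosen in Lemma 6. The constants hidden by $O(\cdot)$ in Section 3.2 do not depend on them. Fix an integer $t\ge2$, and set
$$w=K_0q^2,\quad M=(2q+1)w,\quad R=M^t,\quad B=MR,\quad \varepsilon=\frac{\kappa}{R^2},\quad \xi=\frac1{4B^2}.$$
Let $\ell\ge1000B^2$ be a polynomially bounded rational. Put
$$\Omega=[0,\ell]^2,\qquad k=|\Lambda\cap\Omega|=\tfrac2{\sqrt3}\ell^2+O(\ell).$$

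The instance has the following properties.

1. Starting at the origin, $b=\lfloor\ell/B\rfloor^2$ square *blocks* of side $B$ are packed into $\Omega$. Note that $b\ge\xi\ell^2\ge250\ell$. Each block consists of $M\times M$ square *tiles* of side $R$. It is divided into horizontal bands $1,\dots,2q+1$, each $w$ tiles wide, and likewise into vertical bands.

   In each block, *row $a$* is the part of horizontal band $2a$ that lies in vertical bands $2,\dots,2q$. *Column $a$* is defined symmetrically. A tile is *active* if it lies in a row or a column. The *window* $W(U)$ of an active tile $U$ is the concentric open square of side $3R$. It is contained in the block.

2. Each active tile $U$ has a *potential* $V_U$, which is one of five fixed $\Lambda$-periodic trigonometric polynomials. These are nonnegative and not identically zero. We have $V_U(y)=0$ exactly when all the applicable conditions below hold:
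   - if $U$ lies in a row, then $\theta_1(y)\in\frac\pi2\mathbb Z$;
   - if $U$ lies in a column, then $\theta_2(y)\in\frac\pi2\mathbb Z$;
   - if $U$ lies in row $a$ and column $a$, then $\theta_3(y)\in2\pi\mathbb Z$;
   - if $U$ lies in row $a$ and column $a'$, and $aa'$ is an edge of $G$, then $\theta_3(y)\notin2\pi\mathbb Z$.

3. Each potential $V$ has a *ripple* $h_V$. This is a linear combination of the functions $\cos m\theta_j$ with $m\in\{1,2,4,5\}$, and it satisfies
$$\langle h_V(x)D(x+y)\rangle=V(y)-\langle V\rangle\quad\text{for all }y.\tag{1}$$

4. We have $\rho=1+\varepsilon h$ and $h=\partial H/\partial x_1$, where $H$ is a $C^1$ function that vanishes outside the active tiles. Both $H$ and $h$ are bounded by 1 in absolute value, are $O(1)$-Lipschitz, and can be evaluated to any precision in polynomial time. At the points of an active tile $U$ whose distance from $\partial U$ is at least 1, we have $h=h_{V_U}$.

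By Property 4, the map
$$\Psi(x)=(x_1+\varepsilon H(x),\,x_2)\tag{2}$$
is a bijection of $\Omega$ with Jacobian $\rho$. In particular, $\rho/\ell^2$ is a probability density.

For a set $C$ of centers and an active tile $U$, define
$$e(U)=\operatorname{avg}_U\big[h(x)\,d(x,C)^2\big]+\langle V_U\rangle .$$
By (1), if $C$ is the shifted lattice $\Lambda-y$, then $e(U)$ is close to $V_U(y)$. Since $\varepsilon R^2=\kappa$,
$$\mathrm{Cost}(\rho,C)=\mathrm{Cost}(1,C)+\kappa\sum_{U\text{ active}}\big(e(U)-\langle V_U\rangle\big).\tag{3}$$

### 3.2. Correctness of the reduction

In Lemmas 1, 2, 4 and 5, $C$ is a nonempty finite set in the interior of $\Omega$. Clip its Voronoi cells to $\Omega$, and join each center to the corners of its cell. This gives an edge-to-edge triangulation of $\Omega$ by *fan triangles*. The *apex* of a fan triangle is its vertex in $C$. Put $\gamma=5\sqrt3/72$.

The first lemma is Fejes Tóth's inequality with a remainder.

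**Lemma 1.** *Each fan triangle $\Delta$ can be given a defect $\mathrm{def}(\Delta)\ge0$ so that the following hold.*

1. $\mathrm{Cost}(1,C)+\gamma|C|\ge\frac5{18}\ell^2+\sum_\Delta\mathrm{def}(\Delta)$.
2. *If $\mathrm{def}(\Delta)$ is less than a suitable absolute constant, then every side of $\Delta$ has length $1/\sqrt3+O(\sqrt{\mathrm{def}(\Delta)})$.*

*Proof:* Let $\Delta$ have apex $c$, area $T$, apex angle $\alpha$, and sides $p_1,p_2$ at the apex. Put $\psi(\alpha)=\sin\alpha/(2+\cos\alpha)$. Since $p_1p_2\sin\alpha=2T$,
$$\int_\Delta|x-c|^2=\frac T6\big(p_1^2+p_2^2+p_1p_2\cos\alpha\big)=\frac{T(p_1-p_2)^2}{6}+\frac{T^2}{3\psi(\alpha)} .$$
On $(0,\pi)$ we have $\psi''=2\sin\alpha\,(\cos\alpha-1)/(2+\cos\alpha)^3<0$. Let $\bar\psi$ be the tangent line to $\psi$ at $\pi/3$. Then $\bar\psi-\psi$ is at least a positive constant times $(\alpha-\pi/3)^2$ on $[0,\pi]$. In particular $\bar\psi(0)\ge0$. Define
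$$\mathrm{def}(\Delta)=\frac{T(p_1-p_2)^2}{6}+\frac{\big(T-\frac5{12}\psi(\alpha)\big)^2}{3\psi(\alpha)}+\frac{25}{432}\big(\bar\psi(\alpha)-\psi(\alpha)\big).$$
Expanding the square gives
$$\int_\Delta|x-c|^2=\mathrm{def}(\Delta)+\frac5{18}T-\frac{25}{432}\bar\psi(\alpha).\tag{4}$$

In the clipped Voronoi diagram, all vertices except possibly the four corners of $\Omega$ have degree at least 3. By Euler's formula there are at most $3|C|+1$ edges. At least four of them lie on $\partial\Omega$, so there are at most $6|C|$ fan triangles. Their apex angles sum to $2\pi|C|$. Since $\bar\psi$ is affine and $\bar\psi(0)\ge0$,
$$\sum_\Delta\bar\psi(\alpha)\le6|C|\,\psi(\pi/3)=\frac{6\sqrt3}{5}|C| .$$
Summing (4) proves part 1.

For part 2, write $\sigma=\sqrt{\mathrm{def}(\Delta)}$. The third term of the defect gives $\alpha=\pi/3+O(\sigma)$. The second then gives $T=\sqrt3/12+O(\sigma)$, so $p_1p_2=1/3+O(\sigma)$. The first gives $p_1-p_2=O(\sigma)$. $\square$

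For an active tile $U$, let $\mathrm{def}(U)$ be the total defect of the fan triangles that meet $W(U)$. When it is small, the centers in the window are close to a single rotated and shifted lattice.

**Lemma 2.** *Suppose $\mathrm{def}(U)\le\delta$, where $\delta$ is less than a suitable absolute constant. Write $W=W(U)$. There are a Lipschitz map $u:W\to\mathbb R^2$, a rotation $Q$ through an angle $\omega\in[-\pi/6,\pi/6]$, and a vector $z$, such that*
$$\operatorname{avg}_W\big|d(x,C)^2-D(u(x))\big|=O(\sqrt\delta/R),\tag{5}$$
$$\operatorname{avg}_W|\nabla u-Q|=O(\sqrt\delta/R),\qquad \operatorname{avg}_W|u(x)-Qx-z|=O(\sqrt\delta).\tag{6}$$

*Proof:* By Lemma 1, every fan triangle that meets $W$ is nearly equilateral. Hence exactly six triangles surround each vertex in $W$. The fan triangles of $\Lambda$ are equilateral of side $1/\sqrt3$, and six of them also surround each vertex.

A *chart* of a fan triangle is an orientation-preserving affine map onto a fan triangle of $\Lambda$ that sends apex to apex. It is determined by its image. A chart extends continuously, in exactly one way, to a chart of an adjacent triangle. Indeed, if the common edge contains one apex, it contains both and they coincide. Otherwise both apexes are opposite that edge. The same is true for $\Lambda$.

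Extending a chart through the six triangles around a vertex in $W$ returns the original chart. Since $W$ is simply connected, one chart extends to a continuous piecewise affine map $u$ on $W$.

Consider a triangle $\Delta$ with apex $c$. By Lemma 1, $\nabla u$ is within $O(\sqrt{\mathrm{def}(\Delta)})$ of a rotation on $\Delta$. So $d(x,C)^2=|x-c|^2$ and $D(u(x))=|\nabla u\,(x-c)|^2$ differ by $O(\sqrt{\mathrm{def}(\Delta)})$. Each triangle has area $O(1)$, and Cauchy–Schwarz gives (5).

Proposition 6 gives a rotation $Q$ with $\int_W|\nabla u-Q|^2=O(\delta)$. Now (6) follows from Cauchy–Schwarz and the Poincaré inequality. Composing $u$ with a rotation through a multiple of $\pi/3$ does not change $D\circ u$, so we may take $|\omega|\le\pi/6$. $\square$

Next we extend (1) to offsets that vary within a tile.

**Lemma 3.** *For an active tile $U$ and a Lipschitz map $y:U\to\mathbb R^2$,*
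$$\operatorname{avg}_U\big[h(x)D(x+y(x))\big]+\langle V_U\rangle=\operatorname{avg}_U V_U(y(x))+O\big(1/R+\operatorname{avg}_U|\nabla y|\big).$$

*Proof:* Apart from a set of area $O(R)$, the tile is a union of Voronoi hexagons $X$ of $\Lambda$ on which $h=h_{V_U}$. On each $X$, replace $y$ by its average over $X$. The functions $D$ and $V_U$ are Lipschitz, so by the Poincaré inequality the integrals on both sides change by $O(\int_X|\nabla y|)$. After the replacement, the two sides agree on $X$ by (1). $\square$

Put $\zeta=|a_1|/18$. Call an active tile $U$ *locked* if there is a vector $y_U$ with
$$V_U(y_U)=0\qquad\text{and}\qquad\operatorname{avg}_{W(U)}\big|d(x,C)^2-D(x+y_U)\big|\le\zeta .$$

**Lemma 4.** *There are absolute constants $\delta_0,c_0>0$ such that, for all sufficiently large $R$, every active tile $U$ with $\mathrm{def}(U)\le\delta_0$ satisfies*

1. $e(U)\ge-O(1/R)$;
2. *$e(U)\ge c_0$, unless $U$ is locked.*

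*Proof:* Write $V=V_U$, and take $u,Q,\omega,z$ from Lemma 2. By (5) and (6),
$$\operatorname{avg}_{W(U)}\big|d(x,C)^2-D(Qx+z)\big|=O(\sqrt{\delta_0}).\tag{7}$$
Let $v_0>0$ be the least mean of the five potentials. We distinguish two cases, using a large constant $K$.

*Case 1: $|\omega|\ge K/R$.* We show that the ripple averages out. Fix a $\Lambda$-periodic trigonometric polynomial $D_0$ with $|D-D_0|\le v_0/4$. The product $h_V(x)D_0(Qx+z)$ is a sum of $O(1)$ plane waves with bounded coefficients. Their frequencies are $g+Q^{-1}g'$, where $g=\pm mg_j$, $m\in\{1,2,4,5\}$ and $g'\in\Lambda^*$.

If $|g'|\ne|g|$, the length of this frequency is at least a positive constant. If $|g'|=|g|$, then by Proposition 5(2) the angle between $-g$ and $Q^{-1}g'$ is at least $|\omega|$. In both cases the length is at least a constant times $|\omega|$. Each wave therefore has average $O(1/(R|\omega|))=O(1/K)$ over $U$. With (7), this gives
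$$e(U)\ge v_0-v_0/4-O\big(1/K+\sqrt{\delta_0}+1/R\big).$$
Fix $K$ large enough that this is at least $v_0/2$ for all small $\delta_0$ and large $R$.

*Case 2: $|\omega|<K/R$.* Put $y(x)=u(x)-x$. By (6), $\operatorname{avg}_U|\nabla y|=O(1/R)$. So (5) and Lemma 3 give
$$e(U)=\operatorname{avg}_UV(y(x))+O(1/R).$$
Since $V\ge0$, part 1 follows.

For part 2, let $x_U$ be the center of $U$, and write $x=x_U+Rs$. Then $(Q-I)x+z=Zs+y'$ for a vector $y'$ and the matrix $Z=R(Q-I)$. This matrix is a scalar multiple of a rotation, and $\|Z\|\le K$. By (6),
$$e(U)=F(Z,y')+O\big(\sqrt{\delta_0}+1/R\big),\qquad F(Z,y')=\int_{[-1/2,1/2]^2}V(Zs+y')\,ds .$$

The pairs $(Z,\,y'\bmod\Lambda)$ range over a compact set, on which $F$ is continuous. A nonzero $Z$ is invertible, and $V$ does not vanish on any open set. Hence $F=0$ only when $Z=0$ and $V(y')=0$. By compactness there is a constant $c_1>0$ such that $F\le c_1$ implies both $\|Z\|\le\zeta/24$ and $|y'-y_U|\le\zeta/8$ for some zero $y_U$ of $V$.

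If $F\le c_1$, then $|Qx+z-(x+y_U)|\le\zeta/4$ throughout $W(U)$. Since $D$ is 2-Lipschitz, (7) shows that $U$ is locked, provided $\delta_0$ is small. If $F>c_1$, then $e(U)\ge c_1/2$ for small $\delta_0$ and large $R$. Take $c_0=\min(v_0,c_1)/2$. $\square$

**Lemma 5.** *If fewer than $w$ active tiles of some block are not locked, then $G$ is 4-colourable.*

*Proof:* Fix one vector $y_U$ for each locked tile. Suppose two locked tiles $U,U'$ share a side. Up to its boundary, $U$ lies in both windows, so
$$\operatorname{avg}_U|D(x+y_U)-D(x+y_{U'})|\le18\zeta=|a_1| .$$
Multiply the difference by $e^{-i\theta_j(x)}$, average over $U$, and apply Proposition 5(3). We obtain
$$\big|e^{i\theta_j(y_U)}-e^{i\theta_j(y_{U'})}\big|\le1+O(1/R)<\sqrt2 .$$
If both phases are multiples of $\pi/2$, they are therefore equal modulo $2\pi$.

Each row of the block consists of $w$ disjoint horizontal lines of tiles, so one of these lines is entirely locked. Along the chosen line in row $a$, the phase $\theta_1(y_U)$ has a constant value $\alpha_a\in\frac\pi2\mathbb Z/2\pi\mathbb Z$. Similarly, $\theta_2(y_U)$ has a constant value $\beta_a$ along a locked vertical line in column $a$.

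The chosen lines of row $a$ and column $a'$ share a tile, where $\theta_3(y_U)\equiv-\alpha_a-\beta_{a'}$. By Property 2, $\beta_a=-\alpha_a$ for all $a$, and $\alpha_a+\beta_{a'}\neq0$ for every edge $aa'$. Thus $a\mapsto\alpha_a$ is a proper 4-colouring. $\square$

**Lemma 6.** *For suitable $\kappa$ and $K_0$, one can compute in polynomial time a rational $\tau=\Theta(\ell^2)$, with $\tau\le\ell^2$, such that the following hold.*

1. *If $G$ is 4-colourable, there is a set $C$ of $k$ centers with $\mathrm{Cost}(\rho,C)\le\tau$ and $d(x,C)=O(1)$ for all $x\in\Omega$.*
2. *If $G$ is not 4-colourable, every finite $C\subset\mathbb R^2$ satisfies*
$$\mathrm{Cost}^*(\rho,C)+\gamma(|C|-k)\ge\tau+\xi\ell^2 .$$

*Proof:* Put $\Phi=\frac5{18}\ell^2-\kappa\sum_{U\text{ active}}\langle V_U\rangle$.

**The colourable case.** Let $\mathrm{col}$ be a proper colouring with values in $\{0,1,2,3\}$. Let $\varphi:\mathbb R\to[0,3\pi/2]$ have period $B$, equal $\frac\pi2\mathrm{col}(a)$ on the interval of band $2a$, and be linear between these intervals. Define $y:\mathbb R^2\to\mathbb R^2$ by
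$$\theta_1(y(x))=\varphi(x_2),\qquad\theta_2(y(x))=-\varphi(x_1).$$
Then $|y|=O(1)$, and $y$ is $s$-Lipschitz with $s=O(1/(wR))$. By Property 2, $V_U(y(x))=0$ whenever $x$ lies in an active tile $U$.

Consider first the infinite set $C'=\{\lambda-y(\lambda):\lambda\in\Lambda\}$. Only lattice points within distance $O(1)$ of $x$ matter for $d(x,C')$, so
$$d(x,C')^2=D(x+y(x))+O(s).$$
Lemma 3 gives $e(U)=O(1/R)$ for every active tile.

To bound $\mathrm{Cost}(1,C')$, extend $\lambda\mapsto\lambda-y(\lambda)$ affinely over the unit equilateral triangles of $\Lambda$, which have area $T_0=\sqrt3/4$. The extension is the identity plus a bounded contraction, so the image triangles tile the plane. Those that meet $\Omega$ number $\ell^2/T_0+O(\ell)$, and their total area is $\ell^2+O(\ell)$.

Take an image triangle of area $T$ whose squared sides sum to $\Sigma$. Assign each of its points to the vertex with the largest barycentric coordinate. The cost is $T$ times a symmetric linear form in the squared sides. The equilateral case identifies it as $\frac5{108}T\Sigma$.

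The quantity $\Sigma-4\sqrt3\,T$ is smooth in the vertices, is nonnegative by Weitzenböck's inequality, and vanishes for equilateral triangles. So here it is $O(s^2)$. Also $T=T_0+O(s)$. The triangle therefore costs at most
$$\frac5{36}\cdot\frac{T^2}{T_0}+O(s^2)=\frac5{36}(2T-T_0)+O(s^2).$$
Summing gives $\mathrm{Cost}(1,C')\le\frac5{36}\ell^2+O(\ell+s^2\ell^2)$.

Let $C$ consist of the $k$ points of $C'$ that come from $\lambda\in\Omega$. This changes distances only within $O(1)$ of $\partial\Omega$, where they remain $O(1)$. We have $\gamma k=\frac5{36}\ell^2+O(\ell)$, so (3) gives
$$\mathrm{Cost}(\rho,C)+\gamma k\le\Phi+O\big(\ell+s^2\ell^2+bM^2/R\big)\le\Phi+K_1bq^2\tag{8}$$
for an absolute constant $K_1$. The last step uses $\ell\le b$, $\ell^2\le4bB^2$, $sB=O(q)$ and $R\ge M^2$.

**The non-colourable case.** We bound $\mathrm{Cost}^*(\rho,C)+\gamma|C|$ from below. Projecting the centers onto $\Omega$ does not increase it. By continuity, we may then assume that they lie in the interior.

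Suppose an interior point is at distance more than 2 from $C$, and add it to $C$. Within distance $1/2$ of the new center, the capped squared distance drops from at least $9/4$ to at most $1/4$. At least a quarter of this disc lies in $\Omega$, and $\rho\ge1/2$. So the saving is at least $\pi/16>\gamma$. After finitely many such steps, $d(x,C)\le2$ on $\Omega$.

Now the cap has no effect, and $e(U)\ge-4$ for every active tile. Every fan triangle has diameter at most 4, so it meets at most 16 windows. By (3) and Lemma 1,
$$\mathrm{Cost}^*(\rho,C)+\gamma|C|\ge\Phi+\sum_{U\text{ active}}\Big(\frac{\mathrm{def}(U)}{16}+\kappa\,e(U)\Big).$$

Fix $\kappa\le\delta_0/128$, and put $c_2=\min(\delta_0/32,\kappa c_0)$. A tile with $\mathrm{def}(U)>\delta_0$ contributes at least $\delta_0/32$. Together with Lemma 4, this shows that every term is at least $-O(1/R)$, and that every tile that is not locked contributes at least $c_2$. By Lemma 5, each block has at least $w$ such tiles. Hence
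$$\mathrm{Cost}^*(\rho,C)+\gamma|C|\ge\Phi+b\big(c_2w-O(1)\big).\tag{9}$$

Choose $K_0$ so that the right side of (9) is at least $\Phi+K_1bq^2+2b$. Let $\tau$ be a rational that exceeds $\Phi-\gamma k+K_1bq^2$ by between 0 and 1. Then $\tau=(\frac5{36}+o(1))\ell^2$. Since $b\ge\xi\ell^2$, both claims follow from (8) and (9). $\square$

### 3.3. The details of the density

It remains to realize Properties 2–4. The four conditions in Property 2 are represented, in order, by
$$\sin^22\theta_1,\qquad\sin^22\theta_2,\qquad1-\cos\theta_3,\qquad P(\theta_3),$$
where
$$\begin{aligned}P(\theta)&=\cos^2\theta\,(1+\cos\theta)\,(5-4\cos^2\theta)\\&=1+\tfrac54\cos\theta+\tfrac12\cos2\theta-\tfrac12\cos4\theta-\tfrac14\cos5\theta .\end{aligned}$$
The function $P$ is nonnegative, and its zeros modulo $2\pi$ are $\pi/2$, $\pi$ and $3\pi/2$. The factor $5-4\cos^2\theta$ removes the third harmonic, which we cannot use because $a_3=0$.

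Let $V_U$ be a small constant $\beta>0$ times the sum of the functions whose conditions apply to $U$. At a crossing, the first two conditions already force $\theta_3\in\frac\pi2\mathbb Z$. So Property 2 holds.

Each potential has the form $V=\langle V\rangle+\sum v_{jm}\cos m\theta_j$ with $m\in\{1,2,4,5\}$. Let $g_{j1}\ne0$ denote the first coordinate of $g_j$, and put
$$h_V=\sum\frac{v_{jm}}{a_m}\cos m\theta_j,\qquad H_V=\sum\frac{v_{jm}}{a_m\,m\,g_{j1}}\sin m\theta_j .$$
Then $h_V=\partial H_V/\partial x_1$. Taking real parts in Proposition 5(3) gives (1).

Finally, let $\chi:[0,R]\to[0,1]$ be symmetric about $R/2$, with $\chi(s)=3s^2-2s^3$ on $[0,1]$ and $\chi=1$ on $[1,R/2]$. On an active tile $U$ with lower left corner $v$, define
$$H(x)=\chi(x_1-v_1)\,\chi(x_2-v_2)\,H_{V_U}(x),$$
and let $H=0$ elsewhere. This function is $C^1$ and piecewise smooth, with derivatives up to order two bounded by $O(\beta)$. For a small rational $\beta$, Property 4 holds.

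### 3.4. Passing to finite inputs

Unless stated otherwise, we take $\ell=1000B^2$, so that $k=\Theta(B^4)$. Note that $\varepsilon=\kappa B^{-2+2/(t+1)}$. Rescaling $\Omega$ to the unit square multiplies all costs by a common factor, and gives the density $x\mapsto\rho(\ell x)$.

*Proof of Theorem 1:* We begin with the first class. Draw a sample $S$ of $n=\lceil K_2k\xi^{-2}\log B\rceil$ points from $\rho/\ell^2$, where $K_2$ is a large constant. Then $n=\Theta(B^8\log B)$, so $\varepsilon\le n^{-1/4+\eta}$ if $t$ is a large enough constant.

The capped squared distance lies in $[0,4]$, and it changes by at most $4r$ when every center moves by at most $r$. To control it within $\xi/16$ for all sets of at most $k$ centers in $\Omega$, it therefore suffices to consider $e^{O(k\log B)}$ sets on a fine grid. Apply Hoeffding's inequality to each of these, and to the uncapped cost of the set in Lemma 6(1). With probability at least $1-e^{-k}$, the optimal cost of $S$ is

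- at most $n(\tau/\ell^2+\xi/4)$ if $G$ is 4-colourable;
- at least $n(\tau/\ell^2+3\xi/4)$ otherwise.

Truncating coordinates moves each point by $O(\ell/n)=o(\xi)$, which changes these bounds by $o(n\xi)$. The truncated sample can be generated in polynomial time, up to exponentially small error in total variation, by applying $\Psi^{-1}$ from (2) to uniform points.

Run the assumed algorithm, and accept if its clustering costs at most $n(\tau/\ell^2+\xi/2)$. A colourable graph is accepted with inverse polynomial probability. Any other graph is accepted with exponentially small probability. Repetition puts 4-colouring in BPP, which implies NP = RP.

For the second class take $t=2$, so that $\varepsilon=\kappa B^{-4/3}$. Hidden constants may now depend on $f$. Divide $[0,1]^2$ into $J^2$ equal squares, where $J=B^2$. For the $j$th square, compute a positive rational $r_j$ such that $f=r_j^4(1+O(1/J))$ on that square. Choose an integer $L=\Theta(B^2)$ with $\ell_j=Lr_j\ge1000B^2$ for all $j$.

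Identify the $j$th square, by scaling, with $\Omega_j=[0,\ell_j]^2$. Let $\rho_j,k_j,\tau_j$ be given by the construction on $\Omega_j$. Define $\tilde\rho=r_j^4\rho_j/\nu$ on the $j$th square, where $\nu=J^{-2}\sum_jr_j^4=1+O(1/J)$. Then $\tilde\rho$ is a probability density, and $\tilde\rho/f=1+O(B^{-4/3})$. Put $k=\sum_jk_j=\Theta(B^8)$.

A cost measured in $\Omega_j$ contributes to the cost for $\tilde\rho$ with the factor
$$\frac{r_j^4}{\nu(J\ell_j)^4}=\frac1{\nu(JL)^4}.$$
This factor does not depend on $j$, and we omit it from the next two bounds. If $G$ is colourable, the union of the sets from Lemma 6(1) costs at most $\sum_j\tau_j$.

Otherwise, let $C$ have at most $k$ centers, and let $C_j$ be those in the interior of the $j$th square. Cap distances in each square at 2, in the units of $\Omega_j$. Centers outside $C_j$ then matter only within distance 2 of $\partial\Omega_j$, where they save at most $8\ell_j\cdot4\cdot\frac32=48\ell_j$. By Lemma 6(2), the total capped cost is at least
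$$\sum_j\Big(\tau_j+\xi\ell_j^2-\gamma(|C_j|-k_j)-48\ell_j\Big)\ge\Big(1+\frac\xi2\Big)\sum_j\tau_j .$$

In the unit square, the threshold is $\Theta((JL)^{-2})$. The capped squared distances are $O((JL)^{-2})$, and so are the squared distances to the solution built from a colouring. The sampling argument above therefore applies with $n=B^{13}$, which exceeds $K_2k\xi^{-2}\log B$ for large $q$. Finally, $|\tilde\rho/f-1|=O(B^{-4/3})\le n^{-1/10}$. $\square$

*Proof of Theorem 2:* Let $K_3$ be a large integer constant, and put $a=1/(K_3B)$ and $N=\ell/a$. Then $n=N^2=\Theta(B^6)$. If $t$ is a large enough constant, then $2\varepsilon/a\le n^{-1/6+\eta}$ and $\varepsilon/a=o(1)$.

Divide $\Omega$ into $N^2$ squares $X$ of side $a$, and call the sets $\Psi^{-1}(X)$ *pieces*. Each piece has $\rho$-mass $a^2$ and diameter at most $2a$. Its $\rho$-centroid is $p_X=\operatorname{avg}_X\Psi^{-1}$. This differs from the center of $X$ by a horizontal shift of at most $\varepsilon$. Let $S$ be the set of centroids.

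For any $C$, assigning each piece to the center nearest to its centroid gives
$$\mathrm{Cost}(\rho,C)\le a^2\,\mathrm{Cost}(S,C)+4a^2\ell^2 .$$

Conversely, let $C$ be the set in Lemma 6(1). If a piece lies in one Voronoi cell, its cost is at least $a^2d(p_X,C)^2$. For any other piece, this inequality holds up to an error $O(a^3)$. The clipped cells are convex and have diameter $O(1)$, so only $O(\ell^2/a)$ pieces meet their boundaries. Hence
$$a^2\,\mathrm{Cost}(S,C)\le\mathrm{Cost}(\rho,C)+O(a^2\ell^2).$$
For large $K_3$, both error terms are at most $\xi\ell^2/8$.

By numerical integration, compute the first coordinates of the centroids as rationals with error at most $\xi^2\le\varepsilon$. By the triangle inequality, this changes $(a^2\,\mathrm{Cost}(S,C))^{1/2}$ by at most $\xi^2\ell$ for every $C$. By Lemma 6, the rounded set has optimal cost at most $a^{-2}(\tau+\xi\ell^2/2)$ exactly when $G$ is 4-colourable. Scaling by $1/a$ and translating gives a set of the required form. $\square$

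*Proof of Theorem 3:* Take $t\ge\max(2,2/\eta)$, and use $\varepsilon'=2\varepsilon$ as the parameter of the theorem. For large $q$ we have $k\ge(\varepsilon')^{-2}$, $\xi\le\varepsilon$, and
$$(\varepsilon')^{1+\eta}\le M^{-2t-4}\le\xi/2 .$$

Since $\rho$ is $O(1)$-Lipschitz, we can compute a density with polynomially many rational pixel values that is within a factor $1\pm\xi/8$ of $\rho(\ell x)$ everywhere. Its values lie in $[1-\varepsilon',1+\varepsilon']$. By Lemma 6, its optimal cost, in the units of $\Omega$, is at most $(1+\xi/8)\tau$ if $G$ is 4-colourable, and at least $(1-\xi/8)(1+\xi)\tau$ otherwise. The ratio of these bounds exceeds $1+\xi/2$. $\square$

## 4. Discussion

When $k$ is part of the input, planar k-means remains hard on point sets that are almost a grid, and on samples from densities that are almost uniform. Several questions are left open.

- In Theorem 1 the density is chosen by the reduction. The theorem says nothing about samples from the exactly uniform density, and we do not know their complexity for large $k$.

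- Our densities differ from the uniform one by at most $k^{-1/2+\eta}$, for any fixed $\eta>0$. The exponent $1/2$ comes from the error $O(\ell)$ at the boundary of the square, which forces us to use many blocks. A single block has only about $M^2/\varepsilon$ centers. Does hardness persist down to $k^{-1+\eta}$?

- In our point sets, $k$ is a fixed power of $n$. Can almost uniform samples be clustered optimally in time $g(k)\,n^{O(1)}$, for some function $g$?

The main open question is whether the results extend to almost uniform data in a cube of dimension three or more. The proof here relies on Lemma 1, which identifies the best quantizer of the uniform density and charges for every departure from it. We know of no such inequality in any higher dimension.
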